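\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[The value of proportional reinsurance]{The value of proportional reinsurance to a dividend-paying insurance company under catastrophe risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an insurance company whose reserve is driven by an integrable L\'evy process. It controls its dividends and a proportional reinsurance rate, and cedes premiums pro rata. We ask how much the access to reinsurance can be worth. Let $K$ and $K_0$ be the largest excess of the optimal return over the initial capital, with and without reinsurance. Suppose first that all jumps are losses with a completely monotone density. Among such companies with the same $K_0$ and the same optimal barrier $b_0$ without reinsurance, the largest gain is attained by one with no jumps at all. It follows that reinsurance is worth at most $\min\{K_0/4,b_0/2\}$ of extra capital at every reserve level, and that $K\le\frac54K_0$. These constants are best possible. When a Brownian part is present, we also prove $K\le2K_0$ if the jumps are all upward or are all losses with a log-convex tail, and $K\le17K_0$ for arbitrary two-sided jumps.

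\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60G51.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns a property insurer exposed to ordinary fluctuations and to catastrophes. At each moment the management chooses what share of the business to cede and what dividends to pay. Its aim is to maximize the expected discounted dividends until bankruptcy. This is the model of Liang, He and Wu \cite{LHW}, who describe catastrophes by the jumps of a L\'evy process and use proportional reinsurance to reduce them.

Without jumps the problem was solved by H{\o}jgaard and Taksar \cite{HT}; for the same model without reinsurance see Asmussen and Taksar \cite{AT}. With jumps but without reinsurance, the solution is known in terms of scale functions in many cases. For downward jumps we refer to Avram, Palmowski and Pistorius \cite{APP}, Loeffen \cite{L08,L09}, Kyprianou, Rivero and Song \cite{KRS} and Loeffen and Renaud \cite{LR}, and for upward jumps to Bayraktar, Kyprianou and Yamazaki \cite{BKY}. With both jumps and reinsurance, Azcue and Muler \cite{AM} characterize the optimal return in the Cram\'er--Lundberg model as a viscosity solution. Other dividend problems with catastrophic losses are treated by Belhaj \cite{Be} and Albrecher, Azcue and Muler \cite{AAM}.

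These works seek the optimal strategy in a given model. The premise of \cite{LHW} suggests a different question: \emph{how much is proportional reinsurance worth to the shareholders, and does catastrophe risk make it worth more?} We know of no earlier comparison of the problems with and without reinsurance that is uniform in the law of the jumps.

One might expect the gain to be largest for heavy-tailed losses. For losses with a completely monotone density, such as exponential or Pareto losses, we prove that it is largest when there are no jumps. The comparison is between companies that have the same value and the same dividend barrier before reinsurance (Theorem \ref{main}). In this class reinsurance adds at most one quarter to the value of the company in excess of its capital. For other jump laws, in the presence of a Brownian part, we obtain bounds of the same form with larger absolute constants (Theorems \ref{two} and \ref{all}).

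The proofs do not require the solution of the reinsurance problem. We start from the optimal return $V_0$ without reinsurance and write its risk aversion $-V_0''/V_0'$ as a function of $V_0/V_0'$. A monotone envelope in this variable gives a supersolution for all retention ratios at once. The same change of variable is used for a diffusion model by Boonen, Dela Vega and Garces \cite{BDG}, and comparing functions through their risk aversion goes back to Pratt \cite{P}. Loeffen's representation of the scale function \cite{L09} implies that the risk aversion is convex in the new variable. What remains is an extremal problem for convex functions, which we solve exactly.

We do not use the closed formula of \cite{LHW} when jumps are present. Its first-order condition omits the derivative of the jump integral, and its three pieces are substituted into the equation separately although jumps connect them.

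The paper is organized as follows. Section 2 sets up the model and two measures of the value of reinsurance. Section 3 constructs supersolutions of the HJB equation. Section 4 contains a verification theorem and the main results. Section 5 gives numerical examples, and Section 6 concludes.

\section{Mathematical model with and without proportional reinsurance}

Let
\[
X_t=\mu t+\sigma B_t+\int_0^t\!\!\int_\R z\,\widetilde N(ds,dz),
\qquad \int_\R (z^2\wedge|z|)\,\nu(dz)<\infty .
\]
Here $\mu\in\R$, $\sigma\ge0$, $B$ is a standard Brownian motion, and $\widetilde N$ is an independent compensated Poisson random measure with L\'evy measure $\nu$. Thus $\E X_1=\mu$, and losses correspond to $z<0$. The filtration is the usual augmentation of the one generated by $X$. In \cite{LHW} the jumps are multiplied by an adjusted risk rate $k$, which we absorb into $\nu$. Their transaction cost factor $\beta$ multiplies all returns, and we normalize it to $1$.

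A strategy $\pi=(a,L)$ consists of a predictable retention ratio $a_t\in[0,1]$ and adapted, nondecreasing, right-continuous cumulative dividends $L_t$, with $L_{0-}=0$. The reserve and the bankruptcy time are
\[
R_t=x+\int_0^ta_s\,dX_s-L_t,\qquad \tau=\inf\{t\ge0:R_t<0\}.
\]
The strategy is admissible if no lump sum exceeds the positive part of the reserve available just before it is paid. For a discount rate $c>0$ and $x>0$, the optimal return functions with and without reinsurance are
\begin{align}
V(x)&=\sup_{\pi}\ \E\int_{[0,\tau]}e^{-ct}\,dL_t,\label{V}\\
V_0(x)&=\sup_{\pi:\,a\equiv1}\ \E\int_{[0,\tau]}e^{-ct}\,dL_t .\label{V0}
\end{align}

Capital can be paid out at once, so $V(x)-x$ and $V_0(x)-x$ are nonnegative and nondecreasing. We call
\[
K=\sup_{x>0}\,(V(x)-x),\qquad K_0=\sup_{x>0}\,(V_0(x)-x)
\]
the \emph{franchise values}. Each is the net gain from founding the company with the best initial capital. Without reinsurance $L_t\le x+\sup_{s\le t}X_s$ up to bankruptcy, so $K_0<\infty$. The \emph{capital equivalent of reinsurance} is
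\[
\Delta=\inf\{\delta\ge0:\ V(x)\le V_0(x+\delta)\ \text{for all }x>0\}.
\]
It is the extra capital that compensates for the loss of reinsurance at every reserve level. The definitions give
\begin{equation}\label{KD}
0\le K-K_0\le\Delta\le K .
\end{equation}
Our aim is to bound $K$ and $\Delta$ in terms of problem \eqref{V0} alone.

\section{Supersolutions of the HJB equation for \eqref{V}}

Functions given on $(0,\infty)$ are extended by zero to $(-\infty,0]$. For $a\in[0,1]$ put
\begin{align*}
\cA_af(x)={}&a\mu f'(x)+\tfrac12a^2\sigma^2f''(x)-cf(x)\\
&+\int_\R\big\{f(x+az)-f(x)-azf'(x)\big\}\nu(dz).
\end{align*}
A \emph{supersolution} is a positive function $\psi\in C^2(0,\infty)$ of at most linear growth such that
\begin{equation}\label{HJB}
\max\Big\{1-\psi'(x),\ \sup_{a\in[0,1]}\cA_a\psi(x)\Big\}\le0,\qquad x>0 .
\end{equation}
We give two constructions. The first starts from a function $v$ with the following properties.

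\medskip
\noindent{\bf (H)} $v\in C^2(0,\infty)$ is positive and concave, $v'=1$ on $[b,\infty)$ for some $b>0$, and $\cA_1v\le0$ on $(0,\infty)$.
\medskip

Since $(v/v')'=1-vv''/v'^2\ge1$, the function $v/v'$ maps $(0,\infty)$ increasingly onto an interval $(u_0,\infty)$ with $u_0\ge0$. Let $y(u)$ be its inverse, and set $y=0$ on $[0,u_0]$. Define
\begin{equation}\label{A}
A(u)=-\frac{v''(y(u))}{v'(y(u))}\quad(u>u_0),\qquad A(u)=\infty\quad(0<u\le u_0),
\end{equation}
and
\begin{equation}\label{phi}
\phi(u)=uA(u),\qquad \hat\phi(u)=\sup_{r\ge u}\phi(r),\qquad
\Psi(r)=\frac r{1+r},\quad\Psi(\infty)=1 .
\end{equation}
Then $y(u)=\int_0^u(1-\Psi(\phi(r)))\,dr$, and $\phi$ vanishes beyond $\bar u:=v(b)$. As $y(\bar u)=b$, we have
\begin{equation}\label{int}
\int_0^{\bar u}\Psi(\phi)\,du=v(b)-b .
\end{equation}

\begin{theorem}\label{env}
Assume {\rm(H)}, and let
\[
\delta=\int_0^{\bar u}\big\{\Psi(\hat\phi)-\Psi(\phi)\big\}\,du .
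\]
Then there is a supersolution $\psi$ with $\psi(x)\le v(x+\delta)$ for all $x>0$.
\end{theorem}

\begin{proof}
Put $\xi=1-\Psi(\phi)$ and $\eta=1-\Psi(\hat\phi)$, so that $\eta(u)=\inf_{r\ge u}\xi(r)$. Both functions vanish on $(0,u_0]$, are continuous with values in $(0,1]$ on $(u_0,\infty)$, and equal $1$ on $[\bar u,\infty)$. Hence $\chi(u)=\int_0^u\eta$ is a $C^1$ diffeomorphism of $(u_0,\infty)$ onto $(0,\infty)$. Define
\[
\psi(\chi(u))=\bar u\,\exp\int_{\bar u}^u\frac{\eta(r)}r\,dr,\qquad u>u_0 .
\]
At $x=\chi(u)$ we find $\psi'=\psi/u$ and $\psi''=(1-1/\eta(u))\psi/u^2\le0$. For $u\ge\bar u$ we have $\psi=u$ and $\psi'=1$. Thus $\psi$ is $C^2$ and concave, and $\psi'\ge1$.

Clearly $\cA_0\psi\le0$. Fix $a\in(0,1]$ and $x=\chi(u)>0$, and put $y_0=y(u/a)>0$. We claim that
\begin{equation}\label{touch}
\frac{\psi(x+az)}{\psi(x)}\le\frac{v(y_0+z)}{v(y_0)}\qquad\text{for all }z\in\R .
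\end{equation}
For $p\ge0$ let
\begin{align*}
z_1(p)&=\frac{\chi(ap)-x}a=\int_{u/a}^p\eta(ar)\,dr,\\
z_2(p)&=y(p)-y_0=\int_{u/a}^p\xi(r)\,dr .
\end{align*}
Since $0\le\eta(ar)\le\xi(r)$, the number $z_1(p)$ lies between $0$ and $z_2(p)$. Taking $p=0$ gives $x/a\le y_0$.

For $z\le-x/a$ the left side of \eqref{touch} is zero. For $z>-x/a$ both sides are positive. Their logarithmic derivatives in $z$ are $1/p_1$ and $1/p_2$, where $p_1,p_2>u_0$ satisfy $z_1(p_1)=z_2(p_2)=z$. As $z_2$ is strictly increasing on $(u_0,\infty)$, we get $p_1\ge p_2$ for $z>0$ and $p_1\le p_2$ for $z<0$. The two sides agree at $z=0$, so \eqref{touch} follows.

Because the two sides of \eqref{touch} touch at $z=0$, their first derivatives agree there and their second derivatives are ordered. Integrating \eqref{touch} against $\nu$, after compensation, we obtain
\[
\frac{\cA_a\psi(x)}{\psi(x)}\le\frac{\cA_1v(y_0)}{v(y_0)}\le0 .
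\]

Finally, $y(u)\le\chi(u)+\delta$, with equality for $u\ge\bar u$. At $x=\chi(u)$ this gives $(v/v')(x+\delta)\ge u=(\psi/\psi')(x)$. So $\psi(x)/v(x+\delta)$ is nondecreasing, and it equals $1$ for large $x$.
\end{proof}

We next find the largest possible $\delta$ when $A$ is convex. For $s\in[0,1)$ let
\begin{equation}\label{G}
G(s)=\int_0^1\frac{s(1-y^2)}{1-sy^2}\,dy=\sum_{n\ge1}\frac{2s^n}{4n^2-1}.
\end{equation}
This is a convex increasing bijection of $[0,1)$, with $G'\ge2/3$. Let $S$ be its inverse. The series equals $1-(1-s)s^{-1/2}\operatorname{artanh}\sqrt s$, so
\begin{equation}\label{Gt}
G\big(\tanh^2(t/2)\big)=1-\frac t{\sinh t},\qquad t>0 .
\end{equation}

\begin{lemma}\label{ext}
Let $A:(0,1]\to[0,\infty]$ be convex and finite near $1$, with $A(1)=0$. Define $\phi$ and $\hat\phi$ on $(0,1]$ by \eqref{phi}, and put
\[
\kappa=\int_0^1\Psi(\phi)\,du,\qquad
\delta=\int_0^1\big\{\Psi(\hat\phi)-\Psi(\phi)\big\}\,du .
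\]
Then $2\delta+\kappa\le S(\kappa)$.
\end{lemma}

\begin{proof}
Note that $\kappa<1$. Except at one point at most, $A$ is an increasing limit of nonnegative convex piecewise linear functions vanishing at $1$. By monotone convergence we may therefore assume that
\[
A(u)=\sum_{i=1}^n\alpha_i(q_i-u)^+,\qquad \alpha_i>0,\quad 1\ge q_1>\dots>q_n>0 .
\]

\emph{Step 1.} Every such function satisfies
\begin{equation}\label{level}
2\delta+\kappa\le\Psi(\max\phi).
\end{equation}
Indeed, let $0<h<\max\phi$. Let $l(h)$ be the Lebesgue measure of $\{\phi>h\}$ and $u_h$ the supremum of this set. By convexity $A(u)/(1-u)$ is nonincreasing. For $1-u_h<u<u_h$ we have $u(1-u)>u_h(1-u_h)$, and hence $\phi(u)>\phi(u_h)=h$. So $l(h)\ge2u_h-1$, and
\[
2\delta+\kappa=\int_0^{\max\phi}(2u_h-l(h))\,\Psi'(h)\,dh\le\Psi(\max\phi).
\]

\emph{Step 2.} We build $A$ from zero by raising its coefficients one at a time, in the order $i=1,\dots,n$. At stage $i$ write $q=q_i$. The current function is
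\[
\sum_{j<i}\alpha_j(q_j-u)^++r(q-u)^+,\qquad 0\le r\le\alpha_i .
\]
It is affine on $[0,q]$ and independent of $r$ on $[q,1]$. Along this path $\kappa$, $\delta$ and $Q:=2\delta+\kappa-S(\kappa)$ are Lipschitz, $\kappa$ is nondecreasing, and $Q$ starts at $0$. It suffices to prove that $\dot Q\le0$ almost everywhere on $\{Q>0\}$, where the dot denotes $d/dr$.

Let $T=\max_{[0,q]}\phi$ and $T_+=\max_{[q,1]}\phi$. The condition $T\le T_+$ defines an initial interval of values of $r$. On it $\hat\phi$ does not change, so $\dot\delta=-\dot\kappa$ and $\dot Q\le0$.

Suppose now that $T>T_+$. On $[0,q]$ the function $\phi$ is a parabola,
\[
\phi(u)=T\big\{1-(u/u_1-1)^2\big\},\qquad q/2\le u_1<q,
\]
and, up to a term independent of $r$,
\[
\delta=\int_0^{u_1}\{\Psi(T)-\Psi(\phi)\}\,du+\int_{u_1}^q\{\Psi(T_+)-\Psi(\phi)\}^+du .
\]
The second integrand vanishes near $u_1$ and is nonincreasing in $r$. The first vanishes at $u_1$. Also $\dot\phi(u)=u(q-u)$ on $[0,q]$, and $\dot T=\dot\phi(u_1)$.

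Put $s=\Psi(T)$, $\theta=q/u_1-1\in(0,1]$ and $p(y)=(1-sy^2)^{-2}$. At $u=u_1(1\pm y)\le q$ we have $\Psi'(\phi)=\Psi'(T)p(y)$. With $C=u_1^3\Psi'(T)$ we obtain
\begin{equation}\label{der}
\dot\kappa=C\{P_-(\theta)+P_+(\theta)\},\qquad
\dot\delta\le C\{\theta-P_-(\theta)\},
\end{equation}
where
\begin{align*}
P_-(\theta)&=\int_0^1p(y)(1-y)(\theta+y)\,dy,\\
P_+(\theta)&=\int_0^\theta p(y)(1+y)(\theta-y)\,dy .
\end{align*}

\emph{Step 3.} We show that $2\dot\delta+\dot\kappa\le\dot\kappa/G'(s)$. Let $M_j=\int_0^1y^jp(y)\,dy$ and $g=G'(s)=M_0-M_2$. By \eqref{der} it is enough that
\[
E(\theta):=(1+g)P_-(\theta)+(1-g)P_+(\theta)-2g\theta\ge0
\qquad\text{on }[0,1].
\]
Here $P_-$ is affine, $P_+$ is convex, $E(0)\ge0$, and $E(1)=0$ because $P_\pm(1)=g$. If $g\ge1$, then $E$ is concave and the claim follows. If $g<1$, then $E$ is convex, and it suffices to check that
\[
E'(1)=2(M_2-gM_1)\le0 .
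\]
Expanding $p$ in powers of $s$ gives
\[
M_1=\frac12\sum_{n\ge0}s^n,\quad
M_2=\sum_{n\ge0}\frac{n+1}{2n+3}s^n,\quad
g=\sum_{n\ge0}\frac{2(n+1)s^n}{(2n+1)(2n+3)} .
\]
The coefficient of $s^n$ in $gM_1$ is
\[
\sum_{j=0}^n\frac{j+1}{(2j+1)(2j+3)}\ge\sum_{j=0}^n\frac1{(2j+1)(2j+3)}=\frac{n+1}{2n+3}.
\]
So $gM_1\ge M_2$, as required.

If $Q>0$, then \eqref{level} gives $s>S(\kappa)$. Since $G'$ is increasing,
\[
\dot Q\le\dot\kappa\Big\{\frac1{G'(s)}-\frac1{G'(S(\kappa))}\Big\}\le0 .\qedhere
\]
\end{proof}

For a general L\'evy measure $V_0$ need not be concave or smooth. Our second construction uses only the following consequence of dynamic programming.

\begin{lemma}\label{dpp}
For every $K'>K_0$ there is a nondecreasing $U\in C^2(0,\infty)$ with $0\le U\le K'$ such that $\cA_1(x^++U)\le0$ on $(0,\infty)$. If $V_0\in C^2(0,\infty)$, then $\cA_1V_0\le0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
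Let $0<r<x$ and $T=t\wedge\inf\{s:|X_s|>r\}$. The company may pay nothing before $T$, then pay down to a point of a fine grid, and then follow a nearly optimal strategy for that point. Hence
\[
V_0(x)\ge\E\big[e^{-cT}V_0((x+X_T)-)\big].
\]
Let $\zeta$ be a smooth probability density supported in $(0,K'-K_0)$, and put $f(x)=\int V_0(x+y)\zeta(y)\,dy$ for $x\in\R$. This function is smooth, with bounded first and second derivatives. Since $V_0$ has only countably many discontinuities, $f(x)\ge\E[e^{-cT}f(x+X_T)]$ for $x>r$.

Dynkin's formula and $t\downarrow0$ give $\cA_1f\le0$ on $(0,\infty)$. This remains true when $f$ is lowered to zero on $(-\infty,0]$. We take $U(x)=f(x)-x$ for $x>0$. If $V_0\in C^2(0,\infty)$, the last assertion follows on letting $K'\downarrow K_0$, because $f\ge V_0$ and $f\to V_0$ locally in $C^2(0,\infty)$.
\end{proof}

\begin{theorem}\label{gen}
Let $\sigma>0$. For every $K'>K_0$ there is a supersolution $\psi$ with $\psi(x)\le x+17K'$ for all $x>0$.
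\end{theorem}

\begin{proof}
\emph{Step 1: removing the drift and the discounting.} For $x>0$ let
\[
\rho(x)=\cA_1(x^+)=\mu-cx+\int_\R(-z-x)^+\nu(dz).
\]
This function is continuous and decreases strictly to $-\infty$, and $\cA_a(x^+)=a\rho(x/a)$ for $a>0$. If $\rho\le0$ everywhere, we take $\psi(x)=x$. Otherwise let $x_1>0$ be the zero of $\rho$, and put $q=c+\nu((-\infty,-x_1])$. Let $m$ be the measure on $(0,x_1]$ that equals the reflection of $\nu$ on $(0,x_1)$ and has mass $q$ at $x_1$. Define
\begin{align*}
\cB_af(x)=\tfrac12a^2\sigma^2f''(x)
&+\int_{z>0}\{f(x+az)-f(x)-azf'(x)\}\,\nu(dz)\\
&+\int\{f(x-az)-f(x)+azf'(x)\}\,m(dz).
\end{align*}
The equation $\rho(x_1)=0$ reads $\mu+\int_{z\le-x_1}|z|\,\nu(dz)=qx_1$. It implies that $\rho^+(x)=\int(z-x)^+m(dz)$ and that
\[
\cA_af(x)-\cB_af(x)=\int_{z\le-x_1}f(x+az)\,\nu(dz)-qf(x-ax_1).
\]
So $\cA_af\le\cB_af$ for every nonnegative nondecreasing $f$. Moreover, the function $U$ of Lemma \ref{dpp} satisfies
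\begin{equation}\label{BU}
\cB_1U=\cA_1U\le-\rho\qquad\text{on }(0,x_1).
\end{equation}

\emph{Step 2: a renewal function.} Put
\[
\ell=9K',\quad
D=\frac12\Big(\sigma^2+\int_{z\le\ell}z^2m(dz)\Big),\quad
\omega(s)=\int_\R(z-s)^+\nu(dz)\quad(s>0).
\]
Let $w$ be the renewal function of the subordinator with drift $D>0$ and L\'evy tail $\omega$. By \cite[Chapter III]{B}, $w$ is subadditive, $w(0)=0$, and $w$ has a continuous density with
\begin{equation}\label{ren}
Dw'(y)+\int_0^yw'(y-s)\omega(s)\,ds=1,\qquad y>0 .
\end{equation}
The two terms are the probabilities of creeping over $y$ and of jumping over it. In particular $0\le w'\le1/D$, and integration gives
\begin{equation}\label{ren2}
Dw(y)+\int_0^\infty w(y-s)\omega(s)\,ds=y^+,\qquad y\in\R .
\end{equation}
Let $w_1(z)=\int_0^zw$ and $w_2(z)=\int_0^zw_1$. Subadditivity gives $zw(z)\le2w_1(z)$, and one more integration gives $zw_1(z)\le3w_2(z)$.

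\emph{Step 3: the finite number $I=\int_{z>\ell}w_2(z)\,m(dz)$ is at most $3K'$.} The measure $dU$ on $[0,\infty)$, including its atom at $0$, has mass at most $K'$. For $x>0$ set
\[
H(x)=\frac{\sigma^2}2U'(x)+\int_{(x,\infty)}\omega(y-x)\,dU(y)+\int_{[0,x)}\rho^+(x-y)\,dU(y).
\]
By Fubini's theorem the two integrals equal
\[
\int_{z>0}\int_x^{x+z}\!\{U(y)-U(x)\}\,dy\,\nu(dz),\qquad
\int\!\!\int_{x-z}^x\!\{U(x)-U(y)\}\,dy\,m(dz).
\]
Hence $H$ is locally absolutely continuous with $H'=\cB_1U$. As $H\ge0$, \eqref{BU} yields $H(x)\ge\int_x^\infty\rho^+$. Therefore
\begin{equation}\label{IH}
I\le\int_0^\infty w\rho^+\,dx\le\int_0^\infty w'H\,dx .
\end{equation}
By \eqref{ren} and $\sigma^2/2\le D$, the first two terms of $H$ together contribute at most $K'$ to the right side. For the third term we use, for every $y\ge0$,
\begin{align*}
\int_0^\infty w'(y+s)\rho^+(s)\,ds
&=\int\!\!\int_0^z\{w(y+s)-w(y)\}\,ds\,m(dz)\\
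&\le\int_{z\le\ell}\frac{z^2}{2D}\,m(dz)+\int_{z>\ell}w_1(z)\,m(dz)\le1+\frac{3I}\ell .
\end{align*}
So \eqref{IH} gives $I\le K'(2+3I/\ell)=2K'+I/3$, that is, $I\le3K'$.

\emph{Step 4: the supersolution.} For $x>0$ define
\begin{align*}
g(x)&=\frac43\int_{z>\ell}\Big\{w(z-x)+\frac{w_1(z-x)}x\Big\}m(dz),\\
F(x)&=x+\int_0^\infty(x\wedge y)g(y)\,dy .
\end{align*}
For $0<x<z$ the derivative of $xw(z-x)+w_1(z-x)$ is $-xw'(z-x)$. So $xg(x)$ is nonincreasing, and so is $g$. Also $\int_0^\infty xg(x)\,dx=8I/3\le8K'$. Thus $F$ is $C^2$ and concave, with $F''=-g$, $F'\ge1$ and $F(x)\le x+8K'$.

Write $xg(x)$ as a mixture of indicators of intervals $(0,r)$ and use $\log^+(r/\ell)\le r/(e\ell)$. This gives
\[
F'(\ell)=1+\int_\ell^\infty g\,dx\le1+\frac{8K'}{e\ell}<\frac43 .
\]

Let $x>\ell$ and $a\in(0,1]$. Since $g$ is nonincreasing, $F$ is concave and $F(x)\ge xF'(x)$,
\[
F(x-az)-F(x)+azF'(x)\le
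\begin{cases}-\frac12a^2z^2g(x),&0<z\le\ell,\\[2pt] \frac43(az-x)^+,&z>\ell .\end{cases}
\]
With Taylor's formula for the upward jumps, we get
\[
\cB_aF(x)\le-a^2\Big\{Dg(x)+\int_0^\infty g(x+as)\omega(s)\,ds\Big\}+\frac43\int_{z>\ell}(az-x)^+m(dz).
\]
The monotonicity of $yg(y)$ gives
\[
ag(y)\ge g(y/a)\ge\frac43\int_{z>\ell}w(z-y/a)\,m(dz).
\]
By \eqref{ren2}, $a^2$ times the expression in braces is therefore at least $\frac43\int_{z>\ell}a(z-x/a)^+m(dz)$. Hence $\cA_aF\le\cB_aF\le0$ on $(\ell,\infty)$. The function $\psi(x)=F(x+\ell)$, $x>0$, is thus a supersolution, and $\psi(x)\le x+17K'$.
\end{proof}

\section{The value of reinsurance in the control problem with jumps}

We begin with a verification theorem of the standard kind.

\begin{theorem}\label{ver}
Every supersolution $\psi$ satisfies $V\le\psi$ on $(0,\infty)$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. Multiplying $\psi(\cdot+\varepsilon)$ by a smooth cutoff, we obtain $f\in C^2(\R)$ with $0\le f\le\psi(\cdot+\varepsilon)$ and with $f=\psi(\cdot+\varepsilon)$ on a neighbourhood of $[0,\infty)$. On $[0,\infty)$ we have $f'\ge1$ and $\cA_af\le0$ for all $a$. For any admissible strategy, It\^o's formula gives
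\[
e^{-c(t\wedge\tau)}f(R_{t\wedge\tau})+\int_{[0,t\wedge\tau]}e^{-cs}\,dL_s\le f(x)+M_t,
\]
where $M$ is a local martingale with $M_0=0$. The left side is nonnegative, so $M$ is bounded below and $\E M_t\le0$. Letting $t\to\infty$ gives $V(x)\le\psi(x+\varepsilon)$. Now let $\varepsilon\downarrow0$.
\end{proof}

We shall use the following known facts about problem \eqref{V0}. Suppose that $X$ has no upward jumps and that its paths are not monotone. Let $W$ be its $c$-scale function, whose Laplace transform is $1/(\log\E e^{\theta X_1}-c)$ for large $\theta$. Let $b_0$ be the largest minimizer of $W'$ on $[0,\infty)$.

\smallskip
(F1) Suppose $\nu(dz)=n(-z)\,dz$ on $(-\infty,0)$, where $n$ is completely monotone. Then $W'$ is strictly convex, and the barrier strategy at $b_0$ is optimal \cite[Proposition 1 and Theorem 3]{L08}:
\begin{equation}\label{bar}
V_0(x)=\begin{cases}W(x)/W'(b_0),&0<x\le b_0,\\ x-b_0+W(b_0)/W'(b_0),&x>b_0 .\end{cases}
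\end{equation}
Moreover, $W(x)=Ce^{\Phi x}-f(x)$ on $(0,\infty)$, where $C,\Phi>0$ and $f$ is completely monotone \cite{L09}.

\smallskip
(F2) Suppose $z\mapsto\nu((-\infty,-z))$ is log-convex. Then $W'$ is log-convex and \eqref{bar} holds \cite{LR}. If $\sigma>0$, then $W\in C^2(0,\infty)$ \cite{CKS}.

\smallskip
We now state the main result. It allows $\sigma=0$, and it allows $\nu=0$.

\begin{theorem}\label{main}
Assume that $X$ has no upward jumps, that its paths are not monotone, and that the losses have a completely monotone L\'evy density. If $b_0=0$, then $V=V_0$. If $b_0>0$, let $t>0$ solve
\[
\frac{\sinh t}t=1+\frac{K_0}{b_0}.
\]
Then
\begin{equation}\label{sharp}
K-K_0\ \le\ \Delta\ \le\ \frac{b_0}2\Big(1-\frac2t\tanh\frac t2\Big)\ <\ \min\Big\{\frac{K_0}4,\frac{b_0}2\Big\}.
\end{equation}
In particular $K\le\frac54K_0$. For every $c>0$ and every pair $K_0,b_0>0$ there is a Brownian motion with drift that has these data and for which the first two inequalities in \eqref{sharp} are equalities. The constants $\frac14$, $\frac12$ and $\frac54$ cannot be lowered.
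\end{theorem}

\begin{proof}
By (F1), $V_0$ is concave. It is $C^2$, because $W''(b_0)=0$ when $b_0>0$. By Lemma \ref{dpp}, $v=V_0$ satisfies (H). Theorems \ref{env} and \ref{ver} then give $\Delta\le\delta$.

If $b_0=0$, then $\phi=\infty$ on $(0,u_0]$ and $\phi=0$ beyond, so $\delta=0$. Let $b_0>0$ and take $b=b_0$. Since $V_0'>1$ on $(0,b_0)$, we have $K_0>0$. Also $\bar u=K_0+b_0$ and $A(\bar u)=0$.

\emph{The function $A$ is convex on $(0,\bar u]$.} Write $W_j$ for the $j$-th derivative of $W$ at $x\in(0,b_0]$. Then $u=W_0/W_1$ and $A=-W_2/W_1$, and $W_1^2-W_0W_2>0$. Differentiation gives
\[
\frac{dA}{du}=\frac{W_2^2-W_1W_3}{W_1^2-W_0W_2},\qquad
\frac d{dx}\frac{dA}{du}=\frac{W_1\det\mathsf H}{(W_1^2-W_0W_2)^2},
\]
where $\mathsf H=(W_{i+j})_{i,j=0}^2$. By (F1) and Bernstein's theorem there is a positive measure $\Lambda$ on $[0,\infty)$ such that
\[
\mathsf H=Ce^{\Phi x}\,\mathsf p(\Phi)\mathsf p(\Phi)^{\top}-\int e^{-rx}\,\mathsf p(-r)\mathsf p(-r)^{\top}\Lambda(dr),
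\]
with $\mathsf p(r)=(1,r,r^2)^\top$. This is a matrix of rank one minus a positive semidefinite matrix, so it has at most one positive eigenvalue. It has exactly one because $W_0>0$. The other two are nonpositive, and hence $\det\mathsf H\ge0$. So $A$ is convex on $(u_0,\bar u]$, and its extension by $\infty$ is convex too.

\emph{The bound.} Apply Lemma \ref{ext} to $u\mapsto\bar uA(\bar uu)$. By \eqref{int} and \eqref{Gt},
\[
\kappa=\frac{K_0}{\bar u}=1-\frac t{\sinh t}=G(s),\qquad s=\tanh^2\frac t2 .
\]
Since $\bar u=b_0\sinh t/t$, we obtain
\[
\delta\le\frac{\bar u}2\,\{s-G(s)\}=\frac{b_0}2\Big(1-\frac2t\tanh\frac t2\Big).
\]
This is less than $b_0/2$. It is less than $K_0/4=\bar uG(s)/4$ because $G(s)>2s/3$.

\emph{Equality.} Let $\nu=0$ and $\mu,\sigma>0$. Let $d_-<0<d_+$ be the roots of $\frac12\sigma^2d^2+\mu d-c$, and put $t=\log(|d_-|/d_+)$. The optimal barriers without and with reinsurance are \cite{AT,HT}
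\[
b_0=\frac{2t}{d_+-d_-},\qquad
x^*=\frac{\mu\sigma^2}{\mu^2+2c\sigma^2}+\frac t{d_+-d_-}=\frac{2\tanh(t/2)+t}{d_+-d_-},
\]
and
\[
V_0(b_0)=V(x^*)=\frac\mu c=\frac{2\sinh t}{d_+-d_-}.
\]
Hence $1+K_0/b_0=\sinh t/t$ and
\[
K-K_0=b_0-x^*=\frac{b_0}2\Big(1-\frac2t\tanh\frac t2\Big).
\]
For fixed $c$, the numbers $t$ and $d_+-d_-$ take all pairs of positive values as $\mu$ and $\sigma$ vary. So do $K_0$ and $b_0$. Finally, $(K-K_0)/K_0\to\frac14$ as $t\to0$, and $(K-K_0)/b_0\to\frac12$ as $t\to\infty$.
\end{proof}

\begin{remark}
The constant $\frac54$ cannot be lowered by prescribing the law of a single loss. Subtract from a Brownian model a compound Poisson process with that law and with intensity $\varepsilon$. Each optimal return lies between its Brownian counterparts with discount rates $c+\varepsilon$ and $c$. So $K/K_0$ tends to the Brownian ratio as $\varepsilon\to0$.

All our upper bounds also hold if the reinsurer charges more than its share of the premium. The surcharge only adds a nonpositive drift in the proof of Theorem \ref{ver}.
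\end{remark}

The numerical examples of \cite{LHW} have upward jumps. The next theorem covers that case, as well as a larger class of losses.

\begin{theorem}\label{two}
Let $\sigma>0$. Assume either that $X$ has no downward jumps, or that it has no upward jumps and $z\mapsto\nu((-\infty,-z))$ is log-convex. Then $\Delta\le K_0$ and $K\le2K_0$.
\end{theorem}

\begin{proof}
We first check that $V_0$ satisfies (H) and that $-V_0''/V_0'$ is nonincreasing. For losses this follows from (F2) and Lemma \ref{dpp}.

For upward jumps let $W$ be the $c$-scale function of $-X$, and put $Z(x)=1+c\int_0^xW$. By \cite[Theorem 2.1]{BKY}, $V_0(x)=x$ if $\mu\le0$. If $\mu>0$, then $V_0'(x)=Z(b_0-x)$ for some $b_0>0$. Since $\sigma>0$ we have $W(0)=0$, so $V_0$ is $C^2$ and
\[
-V_0''(x)/V_0'(x)=c\,(W/Z)(b_0-x).
\]
For $0<x<y$, the quantity $Z(x)-W(x)Z(y)/W(y)$ is a discounted exit probability \cite[Theorem 8.1]{K} and is therefore nonnegative. Thus $W/Z$ is nondecreasing, and Lemma \ref{dpp} again gives (H).

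In both cases $A$ is nonincreasing. With $h=\Psi(\phi)$, the function $h(u)/u=1/(u+1/A(u))$ is then nonincreasing. For $u\le r\le\bar u$ this gives
\[
h(r)=u\,\frac{h(r)}r+(r-u)\frac{h(r)}r\le h(u)+\int_u^{\bar u}\frac{h(p)}p\,dp .
\]
Take the supremum over $r$ and integrate in $u$. By \eqref{int} we get $\delta\le\int_0^{\bar u}h=K_0$. Theorems \ref{env} and \ref{ver}, together with \eqref{KD}, complete the proof.
\end{proof}

Our last result needs no assumption on the direction or the shape of the jumps. In particular it applies when no barrier strategy is optimal.

\begin{theorem}\label{all}
For every integrable L\'evy process with $\sigma>0$ and every $c>0$, we have $\Delta\le K\le17K_0$.
\end{theorem}

\begin{proof}
Theorems \ref{gen} and \ref{ver} give $V(x)\le x+17K'$ for every $K'>K_0$. Let $K'\downarrow K_0$ and use \eqref{KD}.
\end{proof}

\section{Numerical examples}

\begin{example}
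In the class of Theorem \ref{main}, the largest relative gain depends only on $K_0/b_0$. The table gives rounded values.
\[
\begin{array}{c|cccccc}
t&\to0&1&2&4&8&\to\infty\\\hline
K_0/b_0&0&0.175&0.813&5.82&185&\infty\\
\max\Delta/K_0&0.250&0.216&0.147&0.044&0.002&0\\
\max\Delta/b_0&0&0.038&0.119&0.259&0.375&0.500
\end{array}
\]
A gain close to $25\%$ is possible only for a company whose franchise value is small compared with its capital. A very profitable company gains almost nothing relative to its value.
\end{example}

\begin{example}
Take the parameters $\mu=2$, $\sigma^2=5$ and $c=0.05$ of \cite{LHW}. Without jumps, $b_0\approx8.31$, $K_0\approx31.69$ and $\Delta\approx1.93$. Now add their compensated exponential jumps, of intensity $1$ and mean $k=0.5$, as losses. Then $W$ is a combination of three exponentials whose exponents solve
\[
\theta^3+3\theta^2+1.58\,\theta-0.04=0 .
\]
We find $b_0\approx9.05$, $K_0\approx30.88$ and $t\approx3.40$. The bound \eqref{sharp} is about $2.04$, or $6.6\%$ of the franchise value.
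\end{example}

\begin{example}
Jumps can make reinsurance worthless. Let $\sigma=0$. Suppose that premiums arrive at rate $p$ and that exponential losses of mean $k$ arrive at rate $\lambda$, so that $\mu=p-\lambda k$. Then $pkW''+(\mu-ck)W'-cW=0$ and $u_0=p/(\lambda+c)$. The barrier $b_0$ is positive exactly when $\mu/c-k>u_0$. In that case
\[
\bar u=\frac\mu c-k,\qquad \phi(u)=\frac c{pk}\,u(\bar u-u)\quad(u_0<u\le\bar u).
\]
If $\bar u\le2u_0$, then $\phi$ is nonincreasing and $\delta=0$. So $V=V_0$ whenever
\[
\frac\mu c-k\le\frac{2p}{\lambda+c}.
\]
For $\lambda=k=1$, $c=0.05$ and $p=1.15$, the company keeps a positive reserve and gains nothing from reinsurance at any reserve level. By Theorem \ref{main}, this cannot happen in a Brownian model.
\end{example}

\section{Conclusion}

We have compared the optimal dividends of a company under catastrophe risk with and without proportional reinsurance. For losses with a completely monotone density we found the largest possible gain, given the franchise value and the barrier before reinsurance. It is attained without catastrophes, and it never exceeds a quarter of the franchise value. With a Brownian part, reinsurance at most doubles the franchise value when the jumps are all upward or are all losses with a log-convex tail. It multiplies that value by at most $17$ for arbitrary integrable jumps.

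The constants $2$ and $17$ are not claimed to be sharp. The best constant over all integrable L\'evy processes with a Brownian part lies between $\frac54$ and $17$. We conjecture that it is $\frac54$, but we have not proved this.

\end{document}
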